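# Almost-Everywhere Asymptotic Lower Bounds for Large-Update Interior-Point Algorithms with Subquadratic Kernel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai, Lesaja, Roos, Wang and El Ghami introduced kernel functions with growth degree $1+p\in[1,2]$ and barrier parameter $q$. They proved the large-update bound $O(qn^\gamma\log(n/\epsilon))$, where $\gamma=(p+q)/(q(p+1))$. We show that for $p<1$ a polynomial dependence on $n$ is the rule, and is not confined to specially built problems. Our bounds are asymptotic as $\epsilon\to0$. They assume unique primal and dual optimal solutions, a threshold $\tau=\kappa n$ with $\kappa$ above an explicit constant, and descent steps of size at most $2/(p+q)$. On almost every problem, started at a $\mu$-center with small $\mu$, every such stepsize rule needs $\Omega(n^{(1-p)/(1+p)}\log(1/\epsilon))$ iterations, and the default stepsize attains the worst-case order $n^\gamma$. On every problem with unique solutions, and from almost every starting point, backtracking needs $\Theta(n^{(1-p)/(1+p)}\log(1/\epsilon))$ iterations. A polynomial lower bound also holds there for every rule that chooses from a fixed finite set of stepsizes. With quadratic growth, the corresponding count for backtracking is independent of $n$.

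**Keywords** Linear optimization · Interior-point methods · Kernel functions · Lower bounds · Generic complexity

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $0<m<n$. Throughout, the linear optimization problems

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(D)}\quad\max\{b^Ty: A^Ty+s=c,\ s\ge 0\}$$

are assumed to be strictly feasible. We call them *nondegenerate* if each has a unique optimal solution. Almost all data have this property (Lemma A.3). The strictly feasible pair with $xs=\mu e$ is the $\mu$-*center*. Here $e$ is the all-one vector, and products of vectors are componentwise.

A kernel function $\psi$ measures the distance to the $\mu$-center through

$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \delta=\tfrac12\|\nabla\Psi(v)\|_2 .$$

It also determines a search direction, by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{1}$$

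The resulting method is shown in Fig. 1.

> **Step 1.** Take $\mu=\mu^0>0$ and a strictly feasible starting point with $\Psi(v)\le\tau$.
>
> **Step 2.** While $n\mu>\epsilon$, replace $\mu$ by $(1-\theta)\mu$ and do Step 3 (an *outer iteration*).
>
> **Step 3.** While $\Psi(v)>\tau$, solve (1), choose $\alpha$, and add $\alpha(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$ (an *inner iteration*).

**Fig. 1** The kernel-based algorithm

We study the large-update version, in which $\theta\in(0,1)$ is fixed and $\tau=\kappa n\ge1$ for a fixed $\kappa>0$.

Peng, Roos and Terlaky [2] obtained the bound $O(\sqrt n\log n\log(n/\epsilon))$ with self-regular kernels, and Bai, El Ghami and Roos [3] extended the analysis to other kernels. Bai, Lesaja, Roos, Wang and El Ghami [1] then asked whether growth between linear and quadratic can give an efficient method. They introduced

$$\psi(t)=\frac{t^{p+1}-1}{p+1}+\frac{t^{1-q}-1}{q-1},\qquad 0\le p\le1,\quad q\ge1,\tag{2}$$

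where the last term means $-\log t$ if $q=1$. Their *default stepsize* is

$$\tilde\alpha=(p+q)^{-1}(1+4\delta)^{-(q+1)/q}.$$

Every step $\alpha\le\tilde\alpha$ keeps strict feasibility and lowers $\Psi$ by at least $\alpha\delta^2$ [1, Theorem 3.2 and Lemma 3.6]. This gives the iteration bound [1, Theorem 4.1]

$$O\Big(q\,n^{\gamma}\log\frac n\epsilon\Big),\qquad \gamma=\frac{p+q}{q(p+1)}.\tag{3}$$

They left open whether these methods are competitive in computation.

Worst-case bounds for interior-point methods are usually very pessimistic, so (3) does not decide this question. The lower bounds known to us for methods with adaptive steps do not decide it either. Those of Todd and Ye [4], Mut and Terlaky [5], and Allamigeon et al. [6] all rest on specially constructed problems. (See [7] for a recent account of upper bounds.) In this paper we prove lower bounds that hold on almost every problem.

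We call a stepsize *admissible* if it keeps strict feasibility, does not increase $\Psi$, and satisfies

$$0<\alpha\le\alpha_0:=\frac2{p+q}.$$

The step $\alpha_0$ is the full Newton step, which converges quadratically to the $\mu$-center. It equals $1$ for the classical kernel. If $p+q\le2$, the bound covers the whole range $\alpha\in(0,1)$ considered in [1]. Besides $\tilde\alpha$, we use two specific admissible rules.

- *Rounded default:* $\alpha$ is the largest power of $2$ not exceeding $\tilde\alpha$.
- *Backtracking:* $\alpha$ is the first of $\alpha_0,\alpha_0/2,\alpha_0/4,\dots$ that keeps strict feasibility and lowers $\Psi$ by at least $\alpha\delta^2/2$.

Both rules lower $\Psi$ by at least $\tilde\alpha\delta^2/4$, so both satisfy (3).

A *run* is the infinite sequence of iterates obtained with admissible steps when the test on $\epsilon$ is dropped. We disregard runs in which Step 3 fails to terminate, since their iteration count is infinite. Let $K(\epsilon)$ be the number of inner iterations needed for accuracy $\epsilon$. The *rates* of the run are

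$$\underline R=\liminf_{\epsilon\to0}\frac{K(\epsilon)}{\log(1/\epsilon)},\qquad \overline R=\limsup_{\epsilon\to0}\frac{K(\epsilon)}{\log(1/\epsilon)} .$$

For $p<1$ put

$$\gamma_0=\frac{1-p}{1+p},\qquad t_*=\Big(\frac{q+1}{1-p}\Big)^{2/(p+q)},\qquad \kappa_*=\psi(\sqrt{t_*}).$$

For example, with $q=2$ we have $\kappa_*\approx0.31$ for $p=0$ and $\kappa_*\approx0.78$ for $p=\frac12$. In both cases the choice $\tau=n$ satisfies $\kappa>\kappa_*$. For $p<1$ and $\kappa>\kappa_*$ we prove the following.

| Problem and starting point | Stepsizes | Rates |
|---|---|---|
| Almost every problem, $\mu^0$-center with $\mu^0$ small | any admissible | $\Omega(n^{\gamma_0})$ |
| same | default | $\Theta(n^{\gamma})$ |
| Every nondegenerate problem, almost every start | backtracking | $\Theta(n^{\gamma_0})$ |
| same | rounded default | $\Omega(n^{\gamma}/\log n)$ |
| same | any admissible, from a fixed set of $\ell$ values | $\Omega\big((n/\log(\ell+1))^{(1-p)/2}\big)$ |

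For $p=1$, in contrast, backtracking has rates $O(1)$ on every nondegenerate problem and from every start. These are statements about $\epsilon\to0$, and the accuracy at which they take effect depends on the problem.

The cause is an instability. When $p<1$, an inner iteration reduces a large product $x_is_i$ by a smaller proportion than a moderate one. Small differences between the products therefore grow. Eventually a few products fill a fixed fraction of the allowance $\tau$, and every update of $\mu$ must wait for them.

Three tools are borrowed. The smooth behavior of the Newton direction near a nondegenerate solution is classical in local convergence theory; see [8]. Our count of stepsize sequences adapts the volume argument behind data-rate theorems in control [9]. The pulling back of null sets is familiar from the proof that gradient descent avoids saddle points [10].

Section 2 treats the scalar dynamics of the kernel. Section 3 transfers it to the algorithm, and Sect. 4 derives the iteration bounds. Section 5 discusses what remains open.

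We write $\|\cdot\|$ for the maximum norm and $w_{\max}$ for the largest component of $w$. Scalar functions act on vectors componentwise. Constants in $O$, $\Omega$ and $\Theta$ depend only on $p,q,\theta,\kappa$. The positive constants $C,\sigma$, and those in $O_*$, may also depend on $n$ and the problem, but not on the run or the iteration. The values of $C$ and $\sigma$ may change from line to line.

## 2 Properties of the Kernel Function

It is convenient to work with $w=v^2=xs/\mu$. Define

$$\phi(t)=\sqrt t\,\psi'(\sqrt t)=t^{(1+p)/2}-t^{(1-q)/2},\qquad g(t)=\frac{\phi(t)}t,\qquad T_\alpha(t)=t-\alpha\phi(t).$$

The last right-hand side in (1) is $-\mu\phi(w)$. Hence a step of size $\alpha$ gives

$$w^+=T_\alpha(w)+\alpha^2\Delta x\Delta s/\mu.\tag{4}$$

An update of $\mu$ multiplies $w$ by $\beta:=1/(1-\theta)$.

**Lemma 2.1** *The function $\phi$ is increasing and concave, with $\phi(1)=0$ and $\phi'(1)=1/\alpha_0$. If $0<\alpha\le\alpha_0$ and $t\ge1$, then $0\le T_\alpha'(t)\le1$, $\,1\le T_\alpha(t)\le t$, and*

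$$\psi(\sqrt t)-\psi\big(\sqrt{T_\alpha(t)}\big)\ge\tfrac\alpha4\,\psi'(\sqrt t)^2.\tag{5}$$

*Proof* The properties of $\phi$ follow by differentiation, and they imply the bounds on $T_\alpha'$ and $T_\alpha$. Put $a=\sqrt t$ and $a_+=\sqrt{T_\alpha(t)}$. Then $a-a_+=\alpha\phi(t)/(a+a_+)\ge\alpha\psi'(a)/2$. Since $\psi'$ is concave and nonnegative on $[a_+,a]$, its integral over this interval is at least $\psi'(a)(a-a_+)/2$. This gives (5). □

In logarithmic coordinates, $T_\alpha$ becomes

$$L_\alpha(u)=\log T_\alpha(e^u)=u+\log\big(1-\alpha g(e^u)\big),\qquad u\ge0.$$

**Lemma 2.2** *Let $p<1$ and $0<\alpha\le\alpha_0$.*

(i) *If $t=e^u>t_*$, then $g'(t)<0$ and $L_\alpha'(u)\ge1+\alpha t|g'(t)|$.*

(ii) *Uniformly for $t\ge1$, we have $-\log(1-\alpha g(t))=O(\alpha t^{(p-1)/2})$.*

*Proof* We have

$$2g'(t)=-(1-p)t^{(p-3)/2}+(q+1)t^{-(q+3)/2},$$

which is negative exactly when $t>t_*$. Also $L_\alpha'(u)=1-\alpha tg'(t)/(1-\alpha g(t))$, and $1-\alpha g(t)=T_\alpha(t)/t\in(0,1]$. This proves (i).

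On $[1,\infty)$ the function $\alpha_0g$ is continuous, less than $1$, and tends to $0$. So its supremum is less than $1$. Now (ii) follows from $g(t)\le t^{(p-1)/2}$. □

Let $t_\kappa>1$ be defined by $\psi(\sqrt{t_\kappa})=\kappa$. The condition $\kappa>\kappa_*$ means that $t_\kappa>t_*$. In that case we put $\hat t=(t_*+t_\kappa)/2$.

## 3 Analysis of the Algorithm

From now on the problem is nondegenerate. Let $(x^*,y^*,s^*)$ be its optimal triple, and let $\mathcal B$ and $\mathcal N$ be the supports of $x^*$ and $s^*$. By strict complementarity and uniqueness, these sets partition the indices, and $A_{\mathcal B}$ is square and nonsingular. Define $M$ and $h^0\in\mathbb R^n$ by

$$M=\operatorname{diag}(x^*_{\mathcal B})^{-1}A_{\mathcal B}^{-1}A_{\mathcal N}\operatorname{diag}(s^*_{\mathcal N})^{-1},\qquad h^0_{\mathcal B}=-Me,\qquad h^0_{\mathcal N}=M^Te .$$

We have $\Psi\le\tau$ before each update, and admissible steps do not increase $\Psi$. Hence the vectors $w$ of all runs lie in one compact cube $\mathcal Q\subset\mathbb R^n_{++}$. We put $u=\log w$, and we write $\mu_j=\mu^0\beta^{-j}$ for the value of $\mu$ in outer iteration $j$.

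### 3.1 Late Iterations

**Lemma 3.1** *There are $\mu_*>0$ and a smooth map $h:\mathcal Q\times[0,\mu_*]\to\mathbb R^n$ such that, for $w\in\mathcal Q$, $\mu\le\mu_*$ and every $\alpha$,*

$$w^+=T_\alpha(w)+\alpha^2\mu\,h(w,\mu).\tag{6}$$

*Moreover, $h(te,0)=\phi(t)^2h^0$.*

*Proof* Consider the system

$$A\xi=0,\qquad A^T\eta+\zeta=0,\qquad s^*\xi+x^*\zeta=r.$$

The last equation determines $\xi_{\mathcal N}$ and $\zeta_{\mathcal B}$. The other two then give

$$\xi_{\mathcal B}=-A_{\mathcal B}^{-1}A_{\mathcal N}\xi_{\mathcal N},\qquad \zeta_{\mathcal N}=A_{\mathcal N}^TA_{\mathcal B}^{-T}\zeta_{\mathcal B},$$

and they determine $\eta$. So the system is nonsingular, and $\xi\zeta=h^0$ when $r=e$.

By the implicit function theorem, the equations $Ax=b$, $A^Ty+s=c$, $xs=z$ have a smooth solution $(x(z),y(z),s(z))$ near $z=0$ that extends the optimal triple. For small $z>0$ this solution is strictly feasible. By Lemma A.1 it is the only strictly feasible one. Therefore (1) gives

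$$\Delta x=-\mu\,x'(\mu w)\phi(w),\qquad \Delta s=-\mu\,s'(\mu w)\phi(w),$$

where $x'$ and $s'$ are Jacobian matrices. Substitution in (4) proves the lemma. □

Below we decrease $\mu_*$ finitely many times without comment. An outer iteration is *late* if $\mu\le\mu_*$ and $w\ge e$ just after its update. Its iterates and inner iterations are then also called late.

**Lemma 3.2** *The following statements hold.*

(i) *Late iterates satisfy $w\ge(1-C\mu)e$, and a late outer iteration is followed by a late one. Given $\mu^0$, there is an index $j_0$ such that outer iteration $j_0$ is late in every run.*

(ii) *In a late inner iteration, $w_{\max}>t_\kappa$. If $a\ge1$ and $w_i\le a$, then $w_i^+\le T_\alpha(a)+C\alpha\mu$. Moreover,*

$$\log w^+_{\max}=L_\alpha(\log w_{\max})+O_*(\alpha\mu).\tag{7}$$

(iii) *At late iterates, $w_{\max}=O(n^{2/(1+p)})$. The stepsizes of a late outer iteration have sum at most $C$. Summing over the late inner iterations up to outer iteration $J$, we have*

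$$\sum-\log\big(1-\alpha g(w_{\max})\big)=J\log\beta+\text{a term bounded in }J.\tag{8}$$

*In particular, the stepsizes of a run have infinite sum.*

*Proof* (i) Concavity gives $-\phi(t)\ge(1-t)/\alpha_0$ for $t\le1$. By (6), there is thus a constant $C_1$ such that $w_i\le1-C_1\mu$ implies $w_i^+\ge w_i$. If $w_i>1-C_1\mu$, then $T_\alpha(w_i)\ge\min(w_i,1)>1-C_1\mu$. In both cases,

$$w_i^+\ge\min(w_i,1-C\mu).$$

We may assume that $\beta(1-C\mu_*)\ge1$. If an outer iteration with $\mu\le\mu_*$ begins with $w_i=a$, then the next begins with $w_i\ge\min(\beta a,1)$. Since $\mathcal Q$ is compact, (i) follows.

(ii) Since $\Psi>\kappa n$, some $\psi(v_i)$ exceeds $\kappa$. By (i), this cannot happen with $w_i\le1$. Hence $w_{\max}>t_\kappa$.

If $w_i<1$, then $\phi(w_i)=O_*(\mu)$, so $w_i^+=w_i+O_*(\alpha\mu)$. If $w_i\ge1$, we use (6) and the monotonicity of $T_\alpha$. As $T_\alpha(a)\ge1$, the upper bound holds in both cases. Taking $a=w_{\max}$, and applying (6) to a largest component, gives (7).

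(iii) By (7), a late inner iteration lowers $\log w_{\max}$ by at least $\sigma\alpha$. This bounds the sum of the stepsizes. Before each update $\psi(v_{\max})\le\kappa n$, which gives the bound on $w_{\max}$.

It follows that the errors in (7) have a finite sum. Since $\log w_{\max}$ stays bounded and rises by $\log\beta$ at each update, we obtain (8). Each term in (8) is $O_*(\alpha)$, which proves the last claim. □

### 3.2 Leading Components

In the rest of Sect. 3 we assume that $p<1$ and $\kappa>\kappa_*$.

An index $i$ is a *leader* of a run if $w_i/w_{\max}\to1$ along the run. For a nonempty index set $I$, put

$$D_I=\log\big(w_{\max}/\max_{i\in I}w_i\big),\qquad D_i=D_{\{i\}}.$$

These numbers are not changed by an update of $\mu$. An inner iteration is *high for* $I$ if $\max_{i\in I}w_i\ge\hat t$, and *low for* $I$ otherwise.

**Lemma 3.3** *There is a constant $\Lambda$, independent of the run, for which the following hold in late iterations.*

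(i) *If the iteration is high for $I$ and $D_I>\Lambda\mu$, then $D_I^+\ge(1+\sigma\alpha)D_I$.*

(ii) *If the iteration is low for $I$, then $D_I^+\ge\log(w_{\max}/\hat t)-C\mu$.*

(iii) *A leader $i$ satisfies $D_i\le\Lambda\mu$ at every late iterate. Every other index satisfies $D_i>\Lambda\mu$ from some iterate on. Every run has a leader.*

*Proof* By Lemma 2.2(i) and compactness, $L_\alpha'\ge1+\sigma_1\alpha$ between $\log\hat t$ and $\log w_{\max}$, for a constant $\sigma_1>0$. Apply Lemma 3.2(ii) with $a=\max(\hat t,\max_{i\in I}w_i)$. This gives

$$D_I^+\ge L_\alpha(\log w_{\max})-L_\alpha(\log a)-C\alpha\mu\ge(1+\sigma_1\alpha)\log(w_{\max}/a)-C\alpha\mu .$$

Statement (ii) follows at once. Statement (i) follows with $\Lambda=2C/\sigma_1$ and $\sigma=\sigma_1/2$.

Put $d=\frac12\log(t_\kappa/\hat t)$. After a low iteration we have $D_i\ge d>\Lambda\mu$, provided that $\mu_*$ is small. Suppose that $D_i=d'>\Lambda\mu$ at one late iterate. Then $D_i\ge\min(d,d')>\Lambda\mu$ at all later iterates, so $i$ is not a leader. If this never happens, then $i$ is a leader. Finally, at each iterate some $D_i$ vanishes, so a leader exists. □

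**Lemma 3.4** *If a run has exactly $k$ leaders, then from some iterate on,*

$$v_{\max}=\Omega\big((n/k)^{1/(1+p)}\big).$$

*Proof* For $k=n$ this follows from Lemma 3.2(i). Otherwise let $I$ be the set of non-leaders, and consider the part of the run where $D_I>\Lambda\mu$.

Suppose that an iteration is low for $I$. Then

$$\kappa n<\Psi(v)\le k\psi(v_{\max})+n\psi(\sqrt{\hat t}).$$

Put $\eta=\kappa-\psi(\sqrt{\hat t})>0$. Since $\psi(t)\le t^{1+p}$ for $t\ge1$, we obtain

$$w_{\max}\ge W:=(\eta n/k)^{2/(1+p)}.$$

By Lemma 3.3(ii), this iteration ends with $D_I\ge\log(W/(2\hat t))$.

A low iteration must occur. Otherwise $D_I\to\infty$ by Lemma 3.3(i), because the stepsizes have infinite sum, and this is impossible in $\mathcal Q$. High iterations increase $D_I$, so after the first low one the inequality $D_I\ge\log(W/(2\hat t))$ holds forever. All components of $w$ are at least $\frac12$, and hence $w_{\max}\ge W/(4\hat t)$. □

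It remains to bound the number of leaders.

### 3.3 Runs That Start on the Central Path

**Lemma 3.5** *Suppose that $h^0$ has a unique largest component. If $\mu^0$ is small enough, then every run from the $\mu^0$-center has exactly one leader.*

*Proof* Let $h^0_1$ be the largest component, and take $\mu^0\le\mu_*$. The first outer iteration begins with $w=\beta e$, so all iterations are late. Put $F_i=u_1-u_i$ for $i\ne1$, and let $S=\max_iu_i-\min_iu_i$. Initially all these numbers are zero, and updates do not change them.

Let $S_0>0$ be a small constant, and consider an inner iteration with $S\le S_0$. All components of $w$ are then at least $\hat t$. By Lemma 3.1,

$$u_i^+=L_\alpha(u_i)+\alpha^2\mu\Big(\frac{\phi(w_{\max})^2}{T_\alpha(w_{\max})}\,h_i^0+O_*(S+\mu)\Big).$$

The coefficient of $h_i^0$ lies between two positive constants. So, if $S_0$ and $\mu^0$ are small,

$$F_i^+=\lambda_iF_i+\alpha^2\mu f_i,\qquad \sigma\le f_i\le C.\tag{9}$$

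Here $\lambda_i$ is the mean of $L_\alpha'$ between $u_i$ and $u_1$. We have $\lambda_i\ge1+\sigma\alpha$. Since $L_\alpha''=O_*(\alpha)$, we also have $\lambda_i/\lambda_l\le1+C\alpha S$.

After the first inner iteration, and for as long as (9) applies, all $F_i$ are therefore positive. Thus $S=\max_iF_i$ and $S^+\ge(1+\sigma\alpha)S$. Since the stepsizes have infinite sum, there is a first iterate with $S>S_0$. Up to that iterate, $\sum\alpha S\le\sigma^{-1}\sum(S^+-S)=O_*(1)$.

Let $Q=\max_iF_i/\min_iF_i$. After the first inner iteration $Q\le C/\sigma$, and afterwards (9) gives

$$Q^+\le\max\{(1+C\alpha S)Q,\ C/\sigma\}.$$

Hence $Q$ stays below a constant $Q_0$ that depends neither on $\mu^0$ nor on the stepsizes. At the first iterate with $S>S_0$, we have $D_i=F_i>S_0/Q_0$ for all $i\ne1$. If $\Lambda\mu^0\le S_0/Q_0$, then Lemma 3.3(iii) shows that none of these indices is a leader. □

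### 3.4 Runs That Start at a Generic Point

Now let $\mu^0$ be arbitrary but fixed. Fix a set $G$ of $k\ge2$ indices and an index $i_0\in G$. Also fix $j_1\ge j_0$, which will be taken large. To a run with leader set $G$ we attach three objects, for $J\ge j_1$.

- Its *state* $U$ is the vector $u$ just after the update of outer iteration $j_1$.
- Its $J$-*word* is the list of the stepsize sequences of outer iterations $j_1,\dots,J-1$.
- Its $J$-*box* is the dyadic cube, with side in $(\mu_J/2,\mu_J]$, that contains the $n-k+1$ components $U_i$ with $i\notin G\setminus\{i_0\}$.

Every $(J+1)$-box lies in a $J$-box.

**Lemma 3.6** *Let $j_1$ be large enough. Suppose that two runs have leader set $G$, the same $J$-word and the same $J$-box. Then $\|U-U'\|\le C\mu_J$. Moreover, $\|w-w'\|\le C\mu_{j_1}$ at the start of outer iteration $J$, and for as long as the two runs go on taking equal steps in it. The constant $C$ does not depend on $j_1$ or $J$.*

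*Proof* We have $|T_\alpha'(t)|\le1$ for $t\ge1-C\mu$. So on the convex set $\mathcal Q\cap\{w\ge(1-C\mu)e\}$, the map (6) has Lipschitz constant at most $1+C\alpha\mu$. Updates leave $\mu\|w-w'\|$ unchanged, and $\sum\alpha\mu=O_*(1)$ by Lemma 3.2(iii). As long as the runs take equal steps, it follows that

$$\mu\|w-w'\|\le C\mu_{j_1}\|U-U'\|.\tag{10}$$

Fix $i\in G$. Put $F=u_i-u_{i_0}$, $F'=u_i'-u_{i_0}'$ and $E=F-F'$. By Lemma 3.3(iii), $|F|$ and $|F'|$ are at most $\Lambda\mu$. In particular, the leading components are at least $\hat t$ in every late inner iteration.

We have $L_\alpha(u_i)-L_\alpha(u_{i_0})=\lambda F$, where $\lambda\ge1+\sigma\alpha$ is a mean of $L_\alpha'$. The corresponding mean $\lambda'$ of the second run satisfies $|\lambda-\lambda'|\le C\alpha\|w-w'\|$. Taking logarithms in (6), and using the smoothness of $h$, we get

$$E^+=\lambda E+(\lambda-\lambda')F'+O_*(\alpha\mu\|w-w'\|)=\lambda E+O_*(\alpha\mu\|w-w'\|).$$

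By (10), there is a constant $C_2$ such that, with $Z=C_2\mu_{j_1}\|U-U'\|$,

$$|E^+|\ge|E|+\sigma\alpha(|E|-Z).$$

If $|E|>Z$ initially, then $|E|$ never decreases. At the start of outer iteration $J$ it is at most $2\Lambda\mu_J$. So in either case the initial value of $|E|$ is at most $\max(Z,2\Lambda\mu_J)$.

Choose $j_1$ with $C_2\mu_{j_1}\le\frac12$. Since the boxes agree,

$$\|U-U'\|\le\mu_J+\max\{\tfrac12\|U-U'\|,\ 2\Lambda\mu_J\}.$$

This proves the first claim. The second then follows from (10). □

**Corollary 3.1** *Consider a family of runs with leader set $G$ in which at most $N_J$ different $J$-words occur in each $J$-box. The states of these runs form a set of outer measure at most $CN_J\mu_J^{k-1}$.*

*Proof* There are $O_*(\mu_J^{-(n-k+1)})$ boxes. By Lemma 3.6, each pair of a box and a word accounts for a set of outer measure $O_*(\mu_J^n)$. □

Suppose that all stepsizes lie in a fixed countable set. Then the state arises from the starting point by one of countably many finite compositions of updates and steps. By Lemmas A.1 and A.2, a null set of states can only come from a null set of starting points. The measure on starting points is Lebesgue measure on the $n$-dimensional affine hull of the feasible pairs $(x,s)$.

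## 4 Complexity of the Algorithm

Let $K_J$ be the number of inner iterations in the first $J$ outer iterations. Then $\underline R$ and $\overline R$ are the lower and upper limits of $K_J/(J\log\beta)$.

### 4.1 Iteration Bounds for Arbitrary Admissible Stepsizes

**Theorem 4.1** *Let the problem be nondegenerate, $p<1$ and $\kappa>\kappa_*$. A run with $k$ leaders satisfies*

$$\underline R=\Omega\big((n/k)^{\gamma_0}\big).$$

*If all its stepsizes are at most $\tilde\alpha$, then $\underline R=\Omega(n^\gamma/\sqrt k)$.*

*Proof* By Lemma 2.2(ii), each term of (8) is $O(\alpha v_{\max}^{p-1})$. By Lemma 3.4, all but finitely many terms are therefore $O((n/k)^{-\gamma_0})$. This proves the first bound.

Eventually every leader has $\psi'(v_i)\ge\frac12\psi'(v_{\max})$ in each inner iteration. Since $w_{\max}>t_\kappa$, this gives

$$4\delta\ge\sqrt k\,\psi'(v_{\max})=\Omega(\sqrt k\,v_{\max}^p).$$

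If $\alpha\le\tilde\alpha$, the terms of (8) are then eventually

$$O\big(k^{-(q+1)/(2q)}\,v_{\max}^{-(p+q)/q}\big)=O\big(k^{-(q+1)/(2q)}(n/k)^{-\gamma}\big).$$

The second bound follows because $\gamma\le1$ and $(q+1)/(2q)\ge\frac12$. □

By Lemma 3.3(iii), a run can have $k\ge2$ only if its two largest products $x_is_i$ agree to relative precision $O_*(\mu)$ at every late iterate. This holds for every starting point and every admissible rule.

**Theorem 4.2** *Let $p<1$ and $\kappa>\kappa_*$. For almost all strictly feasible data $(A,b,c)$ there is $\bar\mu>0$ with the following property. Every run from a $\mu^0$-center with $\mu^0\le\bar\mu$ satisfies*

$$\underline R=\Omega\big(n^{(1-p)/(1+p)}\big),$$

*however its admissible stepsizes are chosen. With the default stepsize, both $\underline R$ and $\overline R$ are $\Theta(n^\gamma)$.*

*Proof* By Lemmas A.3 and 3.5, we have $k=1$. Apply Theorem 4.1, and use (3) for the upper bound. □

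A diagonal rescaling turns the $\mu^0$-center into the starting point $x=s=e$, $\mu=1$ used in [1], and it does not change the vectors $v$. So the exponent in (3) is exact for the algorithm as stated there, for all $p<1$ and $q\ge1$, when $\kappa>\kappa_*$. For $p=0$ we have $\gamma=\gamma_0=1$, and no admissible rule improves on it.

### 4.2 Iteration Bounds for Almost Every Starting Point

We first give the upper bound for backtracking. It includes quadratic growth.

**Theorem 4.3** *Let the problem be nondegenerate, $0\le p\le1$ and $\kappa>0$. Backtracking accepts $\alpha_0$ in every late inner iteration. From every starting point it satisfies*

$$\overline R=O\big(n^{(1-p)/(1+p)}\big).$$

*In particular, $\overline R=O(1)$ if $p=1$.*

*Proof* By (6) and Lemma 2.1, all products $x_is_i$ stay positive as $\alpha$ runs through $[0,\alpha_0]$. So the step $\alpha_0$ is strictly feasible. By (5), (6) and Lemma 3.2(i), it lowers $\Psi$ by at least $\alpha_0\delta^2-C\mu$. Since $\delta\ge\frac12\psi'(\sqrt{t_\kappa})$, the step is accepted when $\mu_*$ is small.

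Each term of (8) is at least

$$\alpha_0g(w_{\max})\ge\alpha_0\big(1-t_\kappa^{-(p+q)/2}\big)w_{\max}^{(p-1)/2}.$$

By Lemma 3.2(iii), this is $\Omega(n^{-(1-p)/(1+p)})$. □

**Theorem 4.4** *Let the problem be nondegenerate, $p<1$ and $\kappa>\kappa_*$. Fix $\mu^0>0$ and a set $\mathcal A$ of $\ell$ stepsizes. The following hold for almost every starting point.*

(i) *With backtracking, both rates are $\Theta(n^{(1-p)/(1+p)})$.*

(ii) *With the rounded default stepsize, $\underline R=\Omega(n^\gamma/\log n)$.*

(iii) *Every run with stepsizes in $\mathcal A$ satisfies*

$$\underline R=\Omega\Big(\big(n/\log(\ell+1)\big)^{(1-p)/2}\Big).$$

In (iii) the rule may use complete knowledge of the problem and the starting point. One null set serves for all such rules.

*Proof* There are finitely many possible leader sets. We fix one, $G$, of size $k\ge2$, and use the terminology of Sect. 3.4.

(i) Late steps all equal $\alpha_0$, so a word only records the numbers of inner iterations. Each late inner iteration lowers $\Psi$ by at least a constant $\sigma$.

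Take two runs with the same $J$-word and $J$-box. If $j_1$ is large, Lemma 3.6 shows that their values of $\Psi$ differ by less than $\sigma$ during outer iteration $J$, until one of them leaves Step 3. The other run then leaves after at most one more step. So, within a $J$-box, each $J$-word has at most two continuations. Since the boxes are nested, we may take $N_J=2^J$.

By Corollary 3.1, the states form a null set if $\beta^{k-1}>2$. Thus $k\le1+\log2/\log\beta$ for almost every starting point. Theorems 4.1 and 4.3 now give (i).

(ii) We count the stepsize sequences that a late outer iteration can have. By Lemma 3.2, we have $w_{\max}=O(n^2)$ and $\delta=O(n^{3/2})$. Hence $\alpha=\Omega(n^{-3})$, and only $O(\log n)$ stepsizes occur. By (7), each inner iteration lowers $\log w_{\max}$ by $\Omega(n^{-4})$, so there are $O(n^5)$ inner iterations.

Next, $\delta$ decreases during a late outer iteration. Indeed, by (6) and Lemma 2.1, each term of $4\delta^2=\sum_i\psi'(v_i)^2$ rises by at most $O_*(\alpha\mu)$, while the term of a largest component falls by at least $\sigma\alpha$. So the stepsizes are nondecreasing, and their sequence is determined by how often each value is used. There are therefore at most $\exp(H)$ sequences, where $H=O(\log^2n)$.

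Take $N_J=\exp(HJ)$ in Corollary 3.1. The states form a null set if $(k-1)\log\beta>H$. Thus $k=O(\log^2n)$ for almost every starting point, and Theorem 4.1 gives (ii).

(iii) Let $\rho>0$ be rational, with

$$(k-1)\log\beta>(\rho+1)\log(\ell+1).$$

Write a word as a string of stepsizes and separators. The runs with $K_J\le\rho J$ then have at most $(\ell+1)^{(\rho+1)J+1}$ different $J$-words. By Corollary 3.1, the outer measures of their sets of states are summable over $J$. By the Borel–Cantelli lemma, the runs with $\liminf K_J/J<\rho$ have their states in a null set.

Take the union of these null sets over all such $\rho$. For almost every starting point, every run with stepsizes in $\mathcal A$ then satisfies

$$(k-1)\log\beta\le(\underline R\log\beta+1)\log(\ell+1).$$

This is trivially true for $k=1$ as well. Since $\underline R=\Omega(1)$ by Theorem 4.1, we get $k=O(\underline R\log(\ell+1))$. Substituting this in Theorem 4.1 gives

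$$\underline R^{\,1+\gamma_0}=\Omega\big((n/\log(\ell+1))^{\gamma_0}\big).$$

Finally, $\gamma_0/(1+\gamma_0)=(1-p)/2$. □

## 5 Conclusions

For the kernels (2), quadratic and subquadratic growth behave differently on typical problems. Suppose that $\tau=\kappa n$ and that backtracking is used. With $p=1$, the asymptotic cost of a digit of accuracy is independent of $n$ on every nondegenerate problem. With $p<1$ and $\kappa>\kappa_*$, it has exact order $n^{(1-p)/(1+p)}$ on the same problems, from almost every start. No choice of the fixed barrier parameter $q$ changes this exponent. In this regime, the question of competitiveness left open in [1] has a negative answer.

The results have limits. They do not cover degenerate problems, thresholds with $\kappa\le\kappa_*$, or steps longer than $2/(p+q)$, which an exact line search may take. We have not shown that the exact $\mu^0$-center is a typical starting point when $\mu^0$ is not small. We also do not know whether the exponent $(1-p)/2$ in Theorem 4.4(iii) can be raised to $(1-p)/(1+p)$.

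## Appendix: Technical Lemmas

**Lemma A.1** *The map $(x,s)\mapsto xs$ is a real-analytic diffeomorphism from the strictly feasible pairs onto $\mathbb R^n_{++}$.*

*Proof* That the map is a bijection is classical [11]. Its derivative is invertible because the system (1) is nonsingular. □

**Lemma A.2** *Let $p<1$, and fix $\alpha,\mu>0$. Under the map $w\mapsto w^+$ from $\mathbb R^n_{++}$ to $\mathbb R^n$ given by (4), the preimage of every null set is null.*

*Proof* The map is real-analytic by Lemma A.1. The vectors $v\Delta x/x$ and $v\Delta s/s$ are orthogonal, with sum $-\nabla\Psi(v)$ and product $\Delta x\Delta s/\mu$. Hence $\|\Delta x\Delta s/\mu\|\le4\delta^2$.

On the cube $\|w-te\|\le t/2$ we therefore have $\|w^+-w\|=O_*(t^{(1+p)/2})$ as $t\to\infty$. This is at most $t/4$ for large $t$. If $\|a-te\|\le t/4$, then $w\mapsto a+w-w^+$ maps the cube into itself. By Brouwer's theorem, $a$ lies in the image of $w\mapsto w^+$.

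So the image has positive measure, and by Sard's theorem the Jacobian determinant is not identically zero. Being analytic, it vanishes only on a null set. Outside that set the map is a local diffeomorphism, and the claim follows. □

**Lemma A.3** *Almost all strictly feasible data $(A,b,c)$ are nondegenerate and give a vector $h^0$ with distinct components.*

*Proof* For each choice of basis, consider the basic variables, the reduced costs, and the differences of the components of $h^0$. These are rational functions of the data, and none is identically zero. For the differences, note that $M$ can be any matrix, and that the linear forms $-(Me)_i$ and $(M^Te)_j$ are pairwise distinct.

Outside a null set, all these functions are therefore defined and nonzero. An optimal basis exists, and it then has positive basic variables and positive reduced costs. Both optimal solutions are thus unique. □
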